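# Quadratic and Subquadratic Convergence of Interior-Point Algorithms for Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The infeasible-interior-point algorithm of Wright converges Q-subquadratically. We ask whether any other choice of centering parameters and step lengths would give a Q-quadratic rate, for monotone problems with a strictly feasible point and a strictly complementary solution. For feasible iterates in a fixed wide neighborhood, the answer depends on the solution being approached. It is yes inside a shrunken copy of the solution set about the analytic center, and this open region cannot be enlarged in general. However, if the solution set is a nondegenerate polytope of dimension between $1$ and $n-3$, then for generic data there is an open set of solutions at which a superlinear gap sequence $\{\mu_k\}$ is asymptotically attainable if and only if $\sum_k\mu_k^2/\mu_{k+1}<\infty$. We also find the exact rate of Wright's algorithm from feasible starting points on an explicit family of problems. Finally, we remove the obstruction by changing the right-hand side of the Newton equations. The resulting algorithm allows infeasible iterates, stays in a fixed neighborhood, solves one linear system per iteration, converges Q-quadratically, and is polynomial from the usual large starting point.

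## 1 Introduction

Given a positive semidefinite $n\times n$ matrix $M$, not necessarily symmetric, and a vector $h$, the monotone linear complementarity problem asks for a pair $z=(x,y)$ with

$$y=Mx+h,\qquad (x,y)\ge 0,\qquad x^Ty=0. \tag{1}$$

We suppose throughout that (1) has a strictly feasible point and a strictly complementary solution. Write $r(z)=y-Mx-h$ and $\mu(z)=x^Ty/n$. Path-following algorithms typically keep their iterates in a set

$$\mathcal N(\gamma,\Gamma)=\{z>0 \mid x_iy_i\ge\gamma\mu(z)\text{ for all } i,\ \ \|r(z)\|\le\Gamma\mu(z)\},$$

where $\gamma\in(0,1)$ and $\Gamma\ge0$. The feasible neighborhood $\mathcal N(\gamma,0)$ is denoted by $\mathcal N(\gamma)$.

Wright [10] accelerated the algorithm of Zhang [13] with *fast* steps, each of which widens the neighborhood a little. The gap then converges Q-subquadratically, that is, $\mu_{k+1}=O(\mu_k^q)$ for every $q<2$. Related methods were given by Wright and Zhang [11], Stoer, Wechs, and Mizuno [8], and Potra [7].

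The Q-quadratic estimate $\mu_{k+1}=O(\mu_k^2)$ has been obtained in other ways. Ye and Anstreicher [12] and Potra [6] use a corrector step, which needs a second factorization; see [2] for recent predictor-corrector methods. Tunçel [9] treats linear programs with a nondegenerate solution. The closest results are those of Gonzaga [3], who uses one Newton step per iteration, and of Gonzaga and Bonnans [4], who reuse the factorization to obtain higher orders. Both methods keep feasible iterates in a narrow neighborhood and search over the centering parameter.

To our knowledge, it has not been asked whether the weaker rate in [10] is due to the analysis, to the parameters, or to the Newton direction itself. In this paper, we show that the direction can be responsible. Consider feasible iterates in $\mathcal N(\gamma)$, with arbitrary centering parameters and step lengths in $[0,1]$.

- A solution can be approached Q-quadratically if it exceeds $\gamma$ times the analytic center of the solution set in every nonzero component of that center (Theorem 4.2). Hence every solution that is approachable in $\mathcal N(\gamma)$ is approachable Q-quadratically in $\mathcal N(\gamma/n)$. The threshold $\gamma$ and the order $1/n$ are sharp (Theorem 5.3).
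- Suppose that the solution set is a nondegenerate polytope of dimension between $1$ and $n-3$. For an open dense set of problems with that solution set, there is an open set of solutions at which the attainable superlinear rates are exactly those with $\sum_k\mu_k^2/\mu_{k+1}<\infty$ (Theorem 5.2). Thus $\mu_{k+1}\sim k^2\mu_k^2$ is possible there, while $\mu_{k+1}\sim k\mu_k^2$ is not.
- On explicit problems, one with $n=2$ and a unique solution, Wright's algorithm with neighborhood parameter $\bar\gamma$ has $\mu_{k+1}\asymp\mu_k^2\,(\log(1/\mu_k))^{\log_2(1/\bar\gamma)}$ from every admissible feasible start (Theorem 5.4).

We then show that the obstruction disappears if the steps are aimed at the weighted path through one fixed earlier iterate. Feasibility is not needed. One factorization and $m$ solves per iteration give $\mu_{k+1}=O(\mu_k^{m+1})$ in a fixed wide neighborhood, with no search (Theorem 6.3). Weighted paths are a familiar tool [5, 8]. What matters here is that the weights are frozen.

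The algorithms are described in Section 2, and Section 3 derives an expansion of the Newton step. Attainable rates are treated in Section 4 and unattainable ones in Section 5. Section 6 analyzes the new algorithm.

Norms are Euclidean and $e=(1,\dots,1)^T$. The product $u\circ v$ and the inverse $v^{-1}$ of vectors are componentwise. For positive quantities, $a\asymp b$ means $a=O(b)$ and $b=O(a)$. We take $n\ge2$.

## 2 The Algorithms

The standard direction at $z>0$, with centering parameter $\sigma$, solves

$$\begin{bmatrix}M&-I\\ Y&X\end{bmatrix}\begin{bmatrix}\Delta x\\ \Delta y\end{bmatrix}=\begin{bmatrix}r(z)\\ \sigma\mu(z)e-x\circ y\end{bmatrix}, \tag{2}$$

where $X=\operatorname{diag}(x)$ and $Y=\operatorname{diag}(y)$. A *Newton sequence* is an infinite sequence of strictly feasible points with $z^{k+1}=z^k+\alpha_k\Delta z^k$ and $\sigma_k,\alpha_k\in[0,1]$. The two scalars may be chosen in any way, even with knowledge of the solution set. The numbering may begin at any index.

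We need only a few facts about Wright's algorithm. It has a parameter $\bar\gamma\in(0,1/2)$ and maintains $x_i^ky_i^k\ge\gamma_k\mu_k$, beginning with $\gamma_0=2\bar\gamma$. The step length minimizes $\phi(z)=x^Ty+\|r(z)\|$ over $\alpha\in[0,1]$ subject to three conditions: positivity, the centering condition with $\gamma_{k+1}$, and a lower bound on the gap. The last holds whenever $\mu(z^k+\alpha\Delta z^k)\ge(1-\alpha)\mu_k$. A *safe* step has $\sigma_k$ bounded away from zero and $\gamma_{k+1}=\gamma_k$. A *fast* step has

$$\sigma_k=\mu_k,\qquad \gamma_{k+1}-\bar\gamma=\bar\gamma\,(\gamma_k-\bar\gamma). \tag{3}$$

By [10, Theorems 6.3 and 6.4], all but finitely many steps are fast, and $\mu_k\to0$ Q-subquadratically.

Our algorithm is attached to a *base method*, which can be any method whose iterates lie in some $\mathcal N(\gamma,\Gamma)$ and have $\mu\to0$. Zhang's method, which consists of safe steps only, is an example, with $\Gamma=\|r(z^0)\|/\mu_0$. Started at a sufficiently large multiple of $(e,e)$, it reaches $\phi\le\epsilon$ in $O(n^2\log(\phi(z^0)/\epsilon))$ iterations ([13]; see also [10, Section 4]).

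An *anchor* is an iterate $\hat z$ of the base method. It determines

$$\hat\mu=\mu(\hat z),\qquad \hat w=\hat x\circ\hat y/\hat\mu,\qquad \hat r=r(\hat z)/\hat\mu .$$

Fix an integer $m\ge1$. The *anchored step* from $z>0$ with target $\theta^+$ sets $z^{(0)}=z$, solves

$$\begin{bmatrix}M&-I\\ Y&X\end{bmatrix}\bigl(z^{(j+1)}-z^{(j)}\bigr)=\begin{bmatrix}r(z^{(j)})-\theta^+\hat r\\ \theta^+\hat w-x^{(j)}\circ y^{(j)}\end{bmatrix},\qquad j=0,\dots,m-1, \tag{4}$$

and returns $z^+=z^{(m)}$. The matrix is evaluated at $z$ for every $j$. Note that $r(z^+)=\theta^+\hat r$. The step is accepted if

$$z^+>0,\qquad (1-\delta)\theta^+\hat w\le x^+\circ y^+\le(1+\delta)\theta^+\hat w. \tag{5}$$

The algorithm is as follows.

```
Given m ≥ 1 and δ ∈ (0, 1/2];
for each iterate ẑ of the base method, in turn
    if μ(ẑ) ≤ δ³ then
        take ẑ as the anchor;  z ← ẑ;  θ ← μ(ẑ);
        loop
            θ⁺ ← θ^(m+1) / δ²;  compute z⁺ from (4);
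            if (5) fails then exit loop;
            z ← z⁺;  θ ← θ⁺;
        end loop
        δ ← δ²;
    end if
end for.
```

We call one execution of the inner loop a *run*. After a failed run, the base method resumes from $\hat z$, as in the watchdog technique of nonlinear programming. By (5), every accepted point satisfies

$$z\in\mathcal N(\gamma/3,2\Gamma),\qquad r(z)=\theta\hat r,\qquad \theta/2\le\mu(z)\le3\theta/2. \tag{6}$$

The following assumptions, which are those of [10], are in force from now on.

**Assumption 1** *$M$ is positive semidefinite.*

**Assumption 2** *There is a point $(\bar x,\bar y)>0$ with $\bar y=M\bar x+h$.*

**Assumption 3** *There is a solution $(x^\dagger,y^\dagger)$ with $x^\dagger+y^\dagger>0$.*

## 3 Technical Results

In this section, we describe the effect of one Newton step near the solution set. Following Bonnans and Gonzaga [1], we separate large and small variables. For any pair $z$, put $(\ell_i,s_i)=(x_i,y_i)$ if $x_i^\dagger>0$, and $(\ell_i,s_i)=(y_i,x_i)$ otherwise. We write $z=[s,\ell]$, and similarly $d=[d_s,d_\ell]$ for a displacement $d=(d_x,d_y)$. The subspace $V=\{d\mid d_y=Md_x\}$ has dimension $n$, and $d_s^Td_\ell\ge0$ on $V$.

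The first two lemmas are standard estimates; compare [10, Sections 3–5]. We include proofs because we need constants that are uniform over a neighborhood.

**Lemma 3.1** *The solution set is bounded, and every solution has $s=0$. Given $\gamma$ and $\Gamma$, there are $\bar\mu\in(0,1]$ and $C>0$ such that every $z\in\mathcal N(\gamma,\Gamma)$ with $\mu\le\bar\mu$ satisfies*

$$\mu/C\le s_i\le C\mu,\qquad 1/C\le\ell_i\le C,\qquad i=1,\dots,n.$$

*Proof.* Assumption 1 gives $(x-\bar x)^T(y-r-\bar y)\ge0$, that is,

$$\bar x^Ty+(\bar y+r)^Tx\le n\mu+\bar x^T(\bar y+r).$$

This bounds $z$ when $\Gamma\bar\mu\le\min_i\bar y_i/2$. Using $(x^\dagger,y^\dagger)$ in place of $(\bar x,\bar y)$, we find

$$(\ell^\dagger)^Ts\le n\mu-r^T(x-x^\dagger)=O(\mu).$$

The upper bounds follow, and the lower bounds then come from $s_i\ell_i\ge\gamma\mu$. The same two inequalities with $\mu=0$ and $r=0$ prove the first sentence. ∎

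**Lemma 3.2** *Let $z$ be as in Lemma 3.1. If $d\in V$ and $\ell\circ d_s+s\circ d_\ell=g$, then $\|d_s\|+\mu\|d_\ell\|=O(\|g\|)$.*

*Proof.* Divide equation $i$ by $(s_i\ell_i)^{1/2}$, square, and sum. Since $d_s^Td_\ell\ge0$,

$$\sum_i\frac{\ell_i}{s_i}(d_s)_i^2+\sum_i\frac{s_i}{\ell_i}(d_\ell)_i^2\le\frac{\|g\|^2}{\gamma\mu}.$$

Now apply Lemma 3.1. ∎

Let $T=\{t\mid[0,t]\in V\}$ and $W=\{d_s\mid d\in V\}$. For $d\in V$ and $t\in T$, we have $d_s^T(d_\ell+\lambda t)\ge0$ for all real $\lambda$, so $d_s^Tt=0$. Since $\dim T+\dim W=n$, it follows that $W=T^\perp$. Hence there is a unique linear map $A:W\to W$ with

$$V=\{[v,Av+t]\mid v\in W,\ t\in T\}. \tag{7}$$

We identify a solution with its large part, so the solution set is the polytope $S=(\ell^\dagger+T)\cap\mathbb R^n_+$. Its analytic center $\ell^c$ maximizes $\sum_i\log\ell_i$ over $S$. The optimality condition says that $v^c=(\ell^c)^{-1}$ lies in $W$.

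At a strictly feasible point, (7) gives $s\in W$ and $\ell-\ell^c-As\in T$. We define the size and direction of $s$ by

$$\tau=(\ell^c)^Ts/n,\qquad v=s/\tau .$$

Then $v$ is bounded, and

$$\mu=\tau+\tau^2v^TAv/n. \tag{8}$$

For $\ell>0$ and positive $v\in W$, let $H=\operatorname{diag}(\ell\circ v^{-1})$ and $\Pi=Z(Z^THZ)^{-1}Z^T$, where the columns of $Z$ form a basis of $W$. Thus $\Pi g$ is the unique $w\in W$ with $Hw-g\in T$. The matrix $\Pi$ is symmetric, its kernel is $T$, and $\Pi\ell=v$. Define

$$F(\ell,v)=\Pi\,(v^{-1}-\ell^c),\qquad G(\ell,v)=\Pi\Bigl(Av-\frac{v^TAv}{n}\,\ell^c\Bigr).$$

The next result shows that centering turns $v$ along $F$, while the second-order error of Newton's method turns it along $G$.

**Lemma 3.3** *Let $z\in\mathcal N(\gamma)$ with $\mu\le\bar\mu$, and let $z^+=z+\alpha\Delta z$ with $\sigma,\alpha\in[0,1]$. Put $\tau^+=(\ell^c)^Ts^+/n$. With constants depending only on the problem and $\gamma$,*

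$$\|\ell^+-\ell\|=O(\sigma+\mu), \tag{9a}$$

$$\tau^+=(1-\alpha+\alpha\sigma)\mu+O(\mu^2), \tag{9b}$$

$$s^+=\tau^+v+\alpha\mu\bigl[\sigma F(\ell,v)+\mu G(\ell,v)+O(\mu(\sigma+\mu))\bigr]. \tag{9c}$$

*Proof.* Let $s'=s+\Delta s$ and $\tau'=(\ell^c)^Ts'/n$. Equation (2) says that $\Delta z\in V$ and

$$\ell\circ s'+s\circ\Delta\ell=\sigma\mu e. \tag{10}$$

Apply Lemma 3.2 to $d=\Delta z+[s,As]$, for which $g=\sigma\mu e+s\circ As$. We obtain $\|s'\|=O(\mu(\sigma+\mu))$ and (9a).

Next divide (10) by $v$. Since $\Delta\ell-As'+\tau Av\in T$, we get

$$s'=\Pi\,(\sigma\mu v^{-1}+\tau^2Av-\tau As')=\mu\,\Pi\,(\sigma v^{-1}+\mu Av)+O(\mu^2(\sigma+\mu)).$$

Here we have used (8) and the boundedness of $\Pi$ and $v^{-1}$, which follows from Lemma 3.1. Because $\Pi\ell^c=\Pi(\ell-As)=v+O(\mu)$ and $\Pi$ is symmetric,

$$\tau'=\mu\,(\sigma+\mu\,v^TAv/n)+O(\mu^2(\sigma+\mu)).$$

Now (9b) follows from $\tau^+=(1-\alpha)\tau+\alpha\tau'$. For (9c), substitute the last two displays and $v=\Pi\ell^c+O(\mu)$ into the identity $s^+-\tau^+v=\alpha(s'-\tau'v)$. ∎

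The directions from which a positive $\ell\in S$ may be approached are described by

$$P_\gamma(\ell)=\{v\in W\mid(\ell^c)^Tv=n,\ \ \ell\circ v\ge\gamma e\},\qquad \psi(\ell)=\max_{\ell'\in S}\frac1n\sum_i\frac{\ell'_i}{\ell_i}.$$

The function $\psi$ is convex and continuous. It equals $1$ at $\ell^c$ and tends to infinity when a component of $\ell$ tends to zero.

**Lemma 3.4** *(i) The compact set $P_\gamma(\ell)$ is nonempty if and only if $\gamma\psi(\ell)\le1$. If $\gamma\psi(\ell)<1$, it contains a vector $v$ with $\ell\circ v>\gamma e$.*

*(ii) If points $z^k\in\mathcal N(\gamma)$ converge to a solution $\ell^*$, then $\ell^*>0$ and every limit point of $\{v^k\}$ lies in $P_\gamma(\ell^*)$.*

*Proof.* By linear programming duality,

$$\min\{(\ell^c)^Tv\mid v\in W,\ v\ge\ell^{-1}\}=n\psi(\ell).$$

If $v\in P_\gamma(\ell)$, then $v/\gamma$ is feasible for this program, so $\gamma\psi(\ell)\le1$. Conversely, dividing a minimizer by $\psi(\ell)$ gives a vector with $(\ell^c)^Tv=n$ and $\ell\circ v\ge e/\psi(\ell)$. This proves (i). Part (ii) follows from Lemma 3.1, (8), and $\ell^k\circ v^k\ge\gamma(\mu_k/\tau_k)e$. ∎

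## 4 Attainable Rates

In this section, we construct Newton sequences with a prescribed limit. By a *superlinear rate* we mean a positive sequence $\{a_k\}$ with $a_{k+1}/a_k\to0$. It is *attainable at $\ell^*$* if some Newton sequence in $\mathcal N(\gamma)$ converges to $\ell^*$ with $\mu_k/a_k\to1$.

The first result uses the summable loss of centrality that underlies [10] and [7].

**Theorem 4.1** *Let $\ell^*\in S$ be positive, with $\gamma\psi(\ell^*)<1$. Every superlinear rate with $\sum_ka_k^2/a_{k+1}<\infty$ is attainable at $\ell^*$.*

*Proof.* Choose $v^*\in P_\gamma(\ell^*)$ with $\ell^*\circ v^*>\gamma e$. Since $(\ell^*)^Tv^*=n$, there is $\rho>0$ such that any pair $[\tau v,\ell]$ with zero residual and

$$\tau>0,\qquad\|v-v^*\|\le\rho,\qquad\|\ell-\ell^*\|\le\rho \tag{11}$$

lies in $\mathcal N(\gamma)$. Let $\varepsilon=\rho/2$, and consider the starting points

$$[\tau v^*,\ \ell^*+t+\tau Av^*],\qquad t\in T,\quad\|t\|\le\varepsilon. \tag{12}$$

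Start at a large index $k_0$ with $\tau=a_{k_0}$, and take $\sigma_k=0$ and $\alpha_k=1-a_{k+1}/\mu_k$. Write $\eta_k=a_k^2/a_{k+1}$. If $z^k$ satisfies (11) and $a_k/2\le\tau_k\le2a_k$, then $\alpha_k\in(0,1)$, and Lemma 3.3 gives

$$\tau_{k+1}=a_{k+1}(1+O(\eta_k)),\qquad\|v^{k+1}-v^k\|=O(\eta_k),\qquad\|\ell^{k+1}-\ell^k\|=O(a_k).$$

The constants do not depend on $k_0$ or $t$, and both $\{\eta_k\}$ and $\{a_k\}$ are summable. For large $k_0$, induction therefore shows that these hypotheses hold for all $k$, with $\|\ell^k-\ell^*-t\|\le\varepsilon$. Moreover, $\mu_k/a_k\to1$.

The sequence converges, uniformly in $t$, to a solution $\ell^\infty(t)$. Each iterate is continuous in $t$, so $t\mapsto\ell^*+t-\ell^\infty(t)$ is a continuous map of the ball $\{t\in T\mid\|t\|\le\varepsilon\}$ into itself. By Brouwer's theorem it has a fixed point, and there $\ell^\infty(t)=\ell^*$. ∎

For Q-quadratic convergence the turning along $G$ is no longer summable, and we balance it by centering. A centering parameter of order $\mu$ hardly moves $\ell$, but it turns $v$ toward $v^c$. The normalized products are therefore drawn toward $\ell^*\circ v^c$, which differs from $e$ unless $\ell^*=\ell^c$.

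**Theorem 4.2** *Every $\ell^*\in S$ with $\ell^*>\gamma\ell^c$ is the limit of a Newton sequence in $\mathcal N(\gamma)$ with $\mu_{k+1}=O(\mu_k^2)$.*

*Proof.* We use (11) and (12) with $v^*=v^c$. Evaluate $H$ and $\Pi$ at $(\ell^*,v^c)$, and give $W$ the inner product $\xi^TH\xi'$. The map $F(\ell^*,\cdot)$ vanishes at $v^c$. Its derivative there is $-R$, where $R\xi=\Pi(\ell^c\circ\ell^c\circ\xi)$. Since

$$(\xi')^THR\xi=\sum_i(\ell_i^c)^2\xi_i\xi_i'\qquad(\xi,\xi'\in W),$$

the operator $R$ is self-adjoint and positive definite. Fix $\lambda\in(0,1)$ so that $I-\lambda R$ is a strict contraction for this inner product.

It follows that $v\mapsto v+\lambda F(\ell^*,v)$ maps a small closed ball $U$ about $v^c$, in the corresponding norm, into its interior. We may suppose that $\|v-v^c\|\le\rho$ on $U$. By compactness, there is $\varepsilon\in(0,\rho/2]$ such that $v+\lambda F(\ell,v)$ stays in a fixed compact subset of the interior of $U$ whenever $v\in U$ and $\|\ell-\ell^*\|\le2\varepsilon$.

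For a large constant $\kappa$, take

$$\sigma_k=\lambda\kappa\mu_k,\qquad\alpha_k=1-(1-\lambda)\kappa\mu_k .$$

As long as $v^k\in U$, $\|\ell^k-\ell^*\|\le2\varepsilon$, and $0<\kappa^2\mu_k\le1$, Lemma 3.3 gives

$$\tau_{k+1}=(\kappa+O(1))\mu_k^2,\qquad v^{k+1}=v^k+\lambda F(\ell^k,v^k)+O(1/\kappa),\qquad\|\ell^{k+1}-\ell^k\|=O(\kappa\mu_k),$$

with constants independent of $\kappa$. Fix $\kappa$ so large that these estimates and (8) imply $v^{k+1}\in U$ and $0<\mu_{k+1}\le2\kappa\mu_k^2\le\mu_k/2$. The total movement of $\ell^k$ is then $O(\kappa\tau)$, with $\tau$ as in (12). For small $\tau$, induction shows that the hypotheses persist and that $\|\ell^k-\ell^*-t\|\le\varepsilon$. The fixed-point argument of Theorem 4.1 completes the proof. ∎

The solutions covered by Theorem 4.2 form the relative interior of $\gamma\ell^c+(1-\gamma)S$.

**Corollary 4.3** *Every solution that is a limit of points of $\mathcal N(\gamma)$ is the limit of a Q-quadratic Newton sequence in $\mathcal N(\gamma/n)$.*

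*Proof.* By Lemma 3.4, $\ell_i^c/\ell_i^*<\sum_j\ell_j^c/\ell_j^*\le n\psi(\ell^*)\le n/\gamma$ for each $i$. ∎

## 5 Necessity of Subquadratic Convergence

We now show that $F$ may be unable to balance $G$ anywhere in $P_\gamma(\ell^*)$. Every step then moves $v^k$ the same way across a bounded set, and this limits the rate.

**Lemma 5.1** *Suppose that there is a vector $f$ with*

$$f^TF(\ell^*,v)>0\quad\text{and}\quad f^TG(\ell^*,v)>0\qquad\text{for all }v\in P_\gamma(\ell^*). \tag{13}$$

*If a Newton sequence in $\mathcal N(\gamma)$ converges to $\ell^*$ with $\mu_{k+1}/\mu_k\to0$, then $\sum_k\mu_k^2/\mu_{k+1}<\infty$. In particular, $\mu_{k+1}/\mu_k^2\to\infty$.*

*Proof.* By Lemma 3.4(ii) and compactness, $f^TF(\ell^k,v^k)$ and $f^TG(\ell^k,v^k)$ are eventually bounded below by a positive constant. Hence (8) and (9c) give $c>0$ such that, for large $k$,

$$f^T(v^{k+1}-v^k)\ge c\,\alpha_k(\sigma_k+\mu_k)\mu_k/\mu_{k+1}.$$

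By (9b), $\alpha_k\to1$. Since $\{v^k\}$ is bounded, the result follows by summation. ∎

Let $p=\dim S=\dim T$. We call $S$ *nondegenerate* if each of its vertices has exactly $p$ zero components.

**Theorem 5.2** *Fix $\gamma\in(0,1)$ and a nondegenerate solution set $S$ with $1\le p\le n-3$. Among the data $(M,h)$ that satisfy Assumptions 1–3 and have this solution set, there is an open dense subset with the following property. For all $\ell^*$ in a nonempty relatively open subset of $S$, a superlinear rate $\{a_k\}$ is attainable at $\ell^*$ if and only if*

$$\sum_k a_k^2/a_{k+1}<\infty .$$

*Proof.* The proof has three parts. We first find a solution with a single direction of approach, then verify (13) near it, and finally prove genericity.

At a vertex of $S$, the $p$ vanishing components form a coordinate system on $T$. This has two consequences. First, a vector of $W=T^\perp$ is determined by its entries on the support of the vertex. Second, by moving slightly away from the vertex we can find $\ell'\in S$ with exactly one zero component.

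By continuity of $\psi$, there is $\beta\in(0,1)$ such that $\tilde\ell=\beta\ell^c+(1-\beta)\ell'$ has $\gamma\psi(\tilde\ell)=1$. Let $\ell^\circ$ be a vertex attaining the maximum in $\psi(\tilde\ell)$. For $v\in P_\gamma(\tilde\ell)$,

$$n=(\ell^\circ)^Tv\ge\gamma\sum_i\ell^\circ_i/\tilde\ell_i=n,$$

so $\tilde\ell_iv_i=\gamma$ on the support of $\ell^\circ$. Hence $P_\gamma(\tilde\ell)$ is a single point $\tilde v$.

We claim that $\tilde v\ne v^c$. Otherwise $\tilde\ell\ge\gamma\ell^c$, with equality in at least $n-p\ge3$ components. The zero component of $\ell'$ forces $\beta\ge\gamma$. But then the inequality is strict in every other component, a contradiction. Since

$$(\tilde v-v^c)^T(\tilde v^{-1}-\ell^c)=-\sum_i\frac{(\tilde v_i-v_i^c)^2}{\tilde v_iv_i^c}<0,$$

we have $\tilde v^{-1}-\ell^c\notin T$. Therefore $\tilde F=F(\tilde\ell,\tilde v)$ is nonzero.

Suppose now that $\tilde F$ and $\tilde G=G(\tilde\ell,\tilde v)$ are linearly independent, and choose $f$ with $f^T\tilde F=f^T\tilde G=1$. The sets $P_\gamma(\ell)$ are uniformly bounded, and the map $\ell\mapsto P_\gamma(\ell)$ has a closed graph. Thus $P_\gamma(\ell^*)$ lies in any prescribed neighborhood of $\tilde v$ when $\ell^*\in S$ is close to $\tilde\ell$, and (13) holds for all such $\ell^*$. Those that also satisfy $\gamma\psi(\ell^*)<1$ form an open set. It is nonempty because $\psi$ is convex and $\psi(\ell^c)=1$. On this set, Theorem 4.1 and Lemma 5.1 give the stated equivalence.

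It remains to show that independence is an open and dense condition. The vectors $\tilde\ell$, $\tilde v$, and $\tilde F$ depend only on $S$ and $\gamma$. The vector $\tilde G$ is linear in $A$, and by (7), $A$ depends continuously on $M$ when $T$ is fixed. So the condition is open.

If it fails, replace $A$ in (7) by $A+\varepsilon E$, where $E:W\to W$ is skew-symmetric. Then $\tilde G$ changes by $\varepsilon\Pi E\tilde v$. The vector $E\tilde v$ can be any element of $W$ orthogonal to $\tilde v$. These elements form a space of dimension $n-p-1\ge2$, on which $\Pi$ is injective. We can therefore choose $\Pi E\tilde v$ not parallel to $\tilde F$, and independence then holds for every $\varepsilon\ne0$.

For small $\varepsilon$, the new subspace is the graph of a matrix $M_\varepsilon$ close to $M$. This matrix is positive semidefinite because $E$ does not change $d_s^Td_\ell$. Choose $h_\varepsilon$ so that $[0,\ell^c]$ remains a solution. The solution set is then still $S$, and $[\tau v^c,\ \ell^c+\tau(A+\varepsilon E)v^c]$ is strictly feasible for small $\tau>0$. ∎

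The restriction to feasible iterates is needed. From the points $[\tau(\ell^*)^{-1},\ell^*]$, which are infeasible in general, the direction (2) with $\sigma=0$ points exactly at the solution $\ell^*$.

For explicit examples, take $b\ne0$ with $e^Tb=0$, and let

$$M=eb^T-be^T,\qquad h=nb. \tag{14}$$

The pair $(e,0)$ is a strictly complementary solution, so $\ell=x$ and $s=y$. For small $\varepsilon>0$, the point $x=e+\varepsilon b$, $y=\varepsilon\|b\|^2e$ is strictly feasible. We have

$$W=\operatorname{span}\{e,b\},\qquad S=\{x\ge0\mid e^Tx=n,\ b^Tx=0\},\qquad\ell^c=e,$$

together with $Ae=b/\|b\|^2$ and $Ab=-e/n$.

Every direction has the form $v=e-ub$ for a scalar $u$, and then $v^TAv=0$ and $b^TAv=1$. For positive $x\in S$ we have $\Pi e=v$. Hence $F$ and $G$ are orthogonal to $e$, and so they are multiples of $b$. Using $b^TH\Pi g=b^Tg$, we obtain

$$F(x,v)=\frac{b^Tv^{-1}}{b^THb}\,b,\qquad G(x,v)=\frac{1}{b^THb}\,b,\qquad\text{where}\quad b^Tv^{-1}=u\sum_i\frac{b_i^2}{v_i}. \tag{15}$$

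These formulas show that Theorem 4.2 and Corollary 4.3 are sharp.

**Theorem 5.3** *Let $n\ge3$ and $\gamma\in(0,1)$, and consider problem (14).*

*(i) If $b=(-1,\dots,-1,n-1)^T$, then the limit of every Q-quadratic Newton sequence in $\mathcal N(\gamma)$ satisfies $\ell^*\ge\gamma\ell^c$.*

*(ii) If $b=(1-n/2,\,1-n/2,\,1,\dots,1)^T$, then there is a solution with $\gamma\psi(\ell^*)<1$ that is not the limit of a Q-quadratic Newton sequence in $\mathcal N(\gamma')$ for any $\gamma'$ with $4/((1-\gamma)n)\le\gamma'<1$.*

*Proof.* If $b_i<0$ and $x_i^*<\gamma$ for some $i$, then every $v=e-ub\in P_\gamma(x^*)$ has $v_i>1$, and so $u>0$. By (15), condition (13) holds with $f=b$, and Lemma 5.1 excludes Q-quadratic convergence to $x^*$.

In case (i), every solution has $x_n^*=1$, and all other entries of $b$ are negative. The claim follows.

In case (ii), let $u=(1-\gamma)/2$ and $\omega=1+(1-\gamma)(n-2)/4$. Take

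$$x^*=(1/\omega,\ 2-1/\omega,\ 1,\dots,1)^T\in S.$$

The entries of $x^*\circ(e-ub)$ are $1$, $2\omega-1$, and $(1+\gamma)/2$. All exceed $\gamma$, so $\gamma\psi(x^*)<1$. On the other hand, $b_1<0$ and $x_1^*<4/((1-\gamma)n)\le\gamma'$. The first paragraph applies with $\gamma'$ in place of $\gamma$. ∎

With the particular choice $\sigma_k=\mu_k$, the loss can occur even when the solution is unique, as it is in (14) for $n=2$.

**Theorem 5.4** *Suppose that $0<|b_i|<\bar\gamma/n$ for all $i$ in (14). From every starting point in $\mathcal N(2\bar\gamma)$, Wright's algorithm satisfies, for large $k$,*

$$\mu_{k+1}\asymp\bar\gamma^{-k}\mu_k^2\asymp\mu_k^2\,\bigl(\log(1/\mu_k)\bigr)^{\log_2(1/\bar\gamma)}.$$

*Proof.* The iterates lie in $\mathcal N(\bar\gamma)$, and we may suppose that $k$ is so large that all steps are fast. By (9a), $\|x^{k+1}-x^k\|=O(\mu_k)$, so $x^k$ converges to some $x^*\in S$. Since $M$ is skew-symmetric, $\tau_k=\mu_k$ and

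$$\mu(z^k+\alpha\Delta z^k)=(1-\alpha+\alpha\mu_k)\mu_k. \tag{16}$$

Write $\eta_k=\mu_k^2/\mu_{k+1}$. Superlinear convergence gives $\alpha_k\to1$ and $\mu_k=o(\eta_k)$.

On $P_{\bar\gamma}(x^*)$ we have $|b^Tv^{-1}|\le\sum_i|b_i|x_i^*/\bar\gamma<1$. By (15), $F+G$ is a positive multiple of $b$ there. Writing $v^k=e-u_kb$, we deduce from (9c) and Lemma 3.4(ii) that $u_k-u_{k+1}\asymp\eta_k$. As $\{u_k\}$ is bounded, $\eta_k\to0$. The normalized products $q_i^k=x_i^kv_i^k$ satisfy

$$q_i^{k+1}-q_i^k=x_i^kb_i(u_k-u_{k+1})+O(\mu_k). \tag{17}$$

For large $k$, this difference has the sign of $b_i$ and magnitude $\asymp\eta_k$.

By (16), the algorithm takes the largest admissible step, and its lower bound on the gap imposes no restriction. A unit step would give $\eta_k=1$. So the centering condition is eventually active, that is, $\min_iq_i^k=\gamma_k$ for all large $k$. By (17), it follows that $\gamma_k-\gamma_{k+1}=O(\eta_k)$.

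Conversely, let $i$ attain the minimum at iteration $k$. Then $q_i^k=\gamma_k<\gamma_{k-1}\le q_i^{k-1}$, so $b_i<0$. Hence $\gamma_{k+1}\le q_i^{k+1}\le\gamma_k-c\eta_k$ for a constant $c>0$. With (3), we conclude that

$$\eta_k\asymp\gamma_k-\gamma_{k+1}\asymp\bar\gamma^k .$$

Finally, $L_k=\log(1/\mu_k)$ satisfies $L_{k+1}=2L_k+O(k)$, so $L_k=c'2^k+O(k)$ for some $c'\ge0$. Superlinear convergence gives $L_k/k\to\infty$, so $c'>0$. Thus $\bar\gamma^{-k}\asymp L_k^{\log_2(1/\bar\gamma)}$. ∎

## 6 Quadratic Convergence and Polynomial Complexity

In this section, we analyze the anchored algorithm, and the iterates may be infeasible. An anchored step draws the small variables toward the direction $\hat v=\hat s/\hat\mu$. Unlike $v^c$, this direction is known to be compatible with the neighborhood, because $\hat\ell\circ\hat v=\hat w\ge\gamma e$. We use Lemmas 3.1 and 3.2 for $\mathcal N(\gamma/3,2\Gamma)$.

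**Lemma 6.1** *Let $z$ satisfy (6), with $\mu\le\bar\mu$ and $0<\theta^+\le\theta\le1$. Suppose that*

$$\|\hat v\|\le D,\qquad\theta^+\bigl(\|\ell-\hat\ell\|+\theta\bigr)\le D\theta^{m+1}. \tag{18}$$

*Then, with constants depending only on the problem, $\gamma$, $\Gamma$, $m$, and $D$,*

$$\|\ell^+-\ell\|=O(\theta),\qquad\|x^+\circ y^+-\theta^+\hat w\|=O(\theta^{m+1}).$$

*Proof.* We show by induction that, for $j=0,\dots,m$,

$$\|s^{(j)}-\theta^+\hat v\|+\|r(z^{(j)})-\theta^+\hat r\|=O(\theta^{j+1}),\qquad\|\ell^{(j)}-\ell\|=O(\theta). \tag{19}$$

The case $j=0$ follows from (6) and Lemma 3.1. Suppose that (19) holds for some $j<m$.

The point $\tilde z=z^\dagger+(\theta^+/\hat\mu)(\hat z-z^\dagger)$ has small part $\theta^+\hat v$ and residual $\theta^+\hat r$. The linear map $d\mapsto(d_s,\,d_y-Md_x)$ has a linear right inverse on its range. Applying this inverse to the image of $\tilde z-z^{(j)}$, we obtain $\tilde d$ with

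$$\tilde d_s=\theta^+\hat v-s^{(j)},\qquad\tilde d_y-M\tilde d_x=\theta^+\hat r-r(z^{(j)}),\qquad\|\tilde d\|=O(\theta^{j+1}).$$

By (4), the vector $d=z^{(j+1)}-z^{(j)}-\tilde d$ lies in $V$ and satisfies

$$\ell\circ d_s+s\circ d_\ell=\theta^+\hat v\circ(\hat\ell-\ell^{(j)})+\tilde d_s\circ(\ell^{(j)}-\ell)-s\circ\tilde d_\ell .$$

The first term on the right is $O(\theta^{m+1})$ by (18), and the other two are $O(\theta^{j+2})$. Lemma 3.2 gives $\|d_s\|=O(\theta^{j+2})$ and $\|d_\ell\|=O(\theta^{j+1})$. Since $s^{(j+1)}-\theta^+\hat v=d_s$ and $r(z^{(j+1)})=\theta^+\hat r$, we have (19) for $j+1$.

The result now follows from (18), from (19) with $j=m$, and from

$$x^+\circ y^+-\theta^+\hat w=(s^+-\theta^+\hat v)\circ\ell^++\theta^+\hat v\circ(\ell^+-\hat\ell).\qquad∎$$

**Lemma 6.2** *There is $\bar\delta>0$, depending only on the problem, $\gamma$, $\Gamma$, and $m$, such that no run with $\delta\le\bar\delta$ fails.*

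*Proof.* In any run, $\theta\le\delta^3$ and $\theta^+\le\theta^2/\delta^2\le\theta/2$. We claim that, for small $\delta$, each point of the run is accepted and satisfies $\|\ell-\hat\ell\|\le\delta^2$. The anchor itself satisfies this bound and (6).

Suppose that the claim holds up to the current point. Lemma 3.1 bounds $\hat v$, and

$$\theta^+\bigl(\|\ell-\hat\ell\|+\theta\bigr)\le2\delta^2\theta^+=2\theta^{m+1}.$$

So Lemma 6.1 applies, with $D$ independent of $\delta$ and of the anchor. It gives

$$\|x^+\circ y^+-\theta^+\hat w\|=O(\delta^2\theta^+).$$

Since $\hat w\ge\gamma e$, the bounds on the products in (5) hold for small $\delta$. Summing the estimate $\|\ell^+-\ell\|=O(\theta)$ over the run so far gives $\|\ell^+-\hat\ell\|=O(\delta^3)$, which is at most $\delta^2$ for small $\delta$. In particular, $\ell^+>0$. As the products are positive, $s^+>0$ also. ∎

**Theorem 6.3** *Suppose that the iterates of the base method lie in $\mathcal N(\gamma,\Gamma)$ and have $\mu\to0$.*

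*(i) All accepted points lie in $\mathcal N(\gamma/3,2\Gamma)$, and one of the runs is infinite. Its iterates $z^k$ converge to a strictly complementary solution $z^*$, with*

$$\mu_{k+1}=O(\mu_k^{m+1}),\qquad\phi(z^{k+1})=O(\phi(z^k)^{m+1}),\qquad\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^{m+1}).$$

*(ii) Let $\epsilon'=\epsilon/(n+2\Gamma)\le1/16$. If the base method reaches $\phi\le\epsilon$ in $K$ iterations, then the algorithm does so after at most $K$ base iterations and $O((\log\log(1/\epsilon'))^2)$ anchored steps. The implied constant is absolute.*

*Proof.* The first assertion is (6). Each failure squares $\delta$, and a new run eventually begins because $\mu\to0$ in the base method. By Lemma 6.2, some run is infinite.

Along this run, $\theta_{k+1}=\theta_k^{m+1}/\delta^2$, and $\mu_k\asymp\phi(z^k)\asymp\theta_k$ by (6). The vectors $\ell^k$ are bounded, so (18) holds with a constant $D$ that depends on the run. Lemma 6.1 gives $\|\ell^{k+1}-\ell^k\|=O(\theta_k)$, while Lemma 3.1 gives $\|s^k\|\asymp\theta_k$ and $\ell^k\ge e/C$ for large $k$. Hence $z^k$ converges to a strictly complementary solution, and $\|z^k-z^*\|\asymp\theta_k$. This proves (i).

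For (ii), note that $\phi\le(n+2\Gamma)\mu$ at every base iterate and every accepted point. A run that begins while $\phi>\epsilon$ therefore has $\delta^3>\epsilon'$. Since $\delta$ is squared after each run, there are $O(\log\log(1/\epsilon'))$ such runs. Within a run, $\theta\le\delta^3\le1/8$ and $\theta^+\le\theta^2/\delta^2\le\theta^{4/3}$. After $O(\log\log(1/\epsilon'))$ steps, the run has either failed or produced an accepted point with $\mu\le\epsilon'$. ∎

Taking $m=1$ and Zhang's method as the base, we obtain our final result.

**Corollary 6.4** *Under Assumptions 1–3, there is an infeasible-interior-point algorithm that solves one linear system per iteration, keeps its accepted iterates in a fixed neighborhood, and converges Q-quadratically in both the gap and the iterates. From a sufficiently large multiple of $(e,e)$, it reaches $\phi\le\epsilon$ in $O(n^2\log(\phi(z^0)/\epsilon))$ iterations.*
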